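# A Short Convergence Proof for the Hassouni–Moudafi Algorithm

Claude

*Autonomous unpublished manuscript*

The perturbed algorithm of Hassouni and Moudafi, for variational inclusions with $T,g$ strongly monotone and $T,g,A$ Lipschitz continuous, is shown to converge under an explicit condition on the constants. The proof consists of one quadratic inequality and one application of Banach's contraction principle. It recovers and extends their theorem once one hypothesis, apparently misprinted, is corrected. An example shows that the printed statement is false.

## 1. Introduction and Preliminaries

Hassouni and Moudafi [2] studied an inexact proximal method for the following problem. Let $H\neq\{0\}$ be a real Hilbert space, let $T,g,A:H\to H$, and let $\varphi:H\to\mathbb R\cup\{+\infty\}$ be proper, convex and lower semicontinuous. One seeks $u\in H$ with $g(u)\in\operatorname{dom}\partial\varphi$ and

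$$\langle T(u)-A(u),\,v-g(u)\rangle\ge\varphi(g(u))-\varphi(v)\qquad\text{for all }v\in H. \tag{1.1}$$

When $\varphi$ is the indicator function of a closed convex set $K$, this is a quasivariational inequality over the moving set $K+u-g(u)$. If also $g=I$, it is an ordinary variational inequality.

The convergence proof of [2, Theorem 2.1] starts from a solution $u$, whose existence is taken for granted. Nonexpansiveness of the proximal mapping and a chain of triangle inequalities give $\|u_{n+1}-u\|\le\Theta\|u_n-u\|+\varepsilon_n$. For the inequality $\Theta<1$ the reader is referred to Noor [8], and for the passage to the limit to Ortega and Rheinboldt [9]. Extensions to wider classes of inclusions, with existence results, can be found in [1, 10]. The closest refinement of the estimate that we know concerns moving sets. There a projection lemma of Nesterov and Scrimali [7] removes a factor $2$ from one term of $\Theta$; see [11, Section 3].

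The proof in the next section has two steps. First, monotonicity of $\partial\varphi$ gives a contraction estimate in a single line, with a constant $\theta\le\Theta$. Second, the whole sequence of iterates is recognized as the fixed point of a contraction on the space of convergent sequences. This gives existence and convergence together, so neither an error recursion nor a lemma on real sequences is needed.

The ingredients are classical. The monotonicity inequality is the firm nonexpansiveness of proximal mappings (Minty [5], Moreau [6]). The estimate for $I-\alpha T$ is the usual one, as in Lions and Stampacchia [4]. Treating an orbit as a fixed point in a sequence space is familiar from Irwin's proof of the stable manifold theorem [3]. The only theorems we use without proof are Banach's contraction principle and the fact, already needed to state the algorithm, that for $\alpha>0$ the mapping $J_\alpha^\varphi=(I+\alpha\partial\varphi)^{-1}$ is single valued and defined on all of $H$ [6].

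Theorem 2.1 of [2] cannot be proved exactly as printed: its hypothesis $\mu(1-k)<\gamma$ should read $\mu<\gamma(1-k)$. We prove the corrected statement as Corollary 2.1. Remark 2.1 gives a counterexample to the printed one, and shows that the correction retains every case in which the inequality $\Theta<1$ asserted in [2] is true.

## 2. Convergence of the Perturbed Algorithm

Fix $\alpha>0$ and put

$$G=I-g,\qquad S=I-\alpha(T-A),\qquad F=G+J_\alpha^\varphi\circ(S-G).$$

By the definition of $J_\alpha^\varphi$,

$$z=F(x)\quad\Longleftrightarrow\quad S(x)-z\in\alpha\,\partial\varphi\big(z-G(x)\big). \tag{2.1}$$

For $z=x=u$ the right side reads $A(u)-T(u)\in\partial\varphi(g(u))$, which is (1.1). So the solutions of (1.1) are exactly the fixed points of $F$.

Let $\varphi_n$ be proper, convex and lower semicontinuous functions, define $F_n$ like $F$ with $\varphi_n$ in place of $\varphi$, and let $e_n\in H$. The scheme of [2] takes the following form.

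**Algorithm 2.1.** Starting from any $u_0\in H$, set

$$u_{n+1}=F_n(u_n)+e_n=u_n-g(u_n)+J_\alpha^{\varphi_n}\big(g(u_n)-\alpha(T(u_n)-A(u_n))\big)+e_n. \tag{2.2}$$

**Definition 2.1.** A mapping $B:H\to H$ is *$c$-strongly monotone* ($c>0$) if $\langle B(x)-B(y),x-y\rangle\ge c\|x-y\|^2$ for all $x,y$. It is *$L$-Lipschitz* if $\|B(x)-B(y)\|\le L\|x-y\|$ for all $x,y$.

Our assumptions on the data are those of [2]:

**(H)** $T$ is $\beta$-strongly monotone and $\gamma$-Lipschitz, $g$ is $\delta$-strongly monotone and $\sigma$-Lipschitz, and $A$ is $\mu$-Lipschitz. Moreover, $\|e_n\|\to0$, and $\|J_\alpha^{\varphi_n}(v)-J_\alpha^\varphi(v)\|\to0$ for each $v\in H$.

The Cauchy–Schwarz inequality gives $\beta\le\gamma$ and $\delta\le\sigma$. We may therefore set

$$\kappa=\sqrt{1-2\delta+\sigma^2},\qquad t=\sqrt{1-2\alpha\beta+\alpha^2\gamma^2},$$

and we have $t\ge|1-\alpha\gamma|$.

**Theorem 2.1.** *Assume* (H) *and*

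$$\theta:=\sqrt{\kappa^2+(t+\alpha\mu)^2}<1.$$

*Then* (1.1) *has a unique solution, and the sequence* (2.2) *converges strongly to it for every $u_0\in H$.*

*Proof. Step 1: $F$ and all $F_n$ are $\theta$-Lipschitz.* Expanding the square gives

$$\|x-y-\alpha(T(x)-T(y))\|^2\le t^2\|x-y\|^2,$$

so $S$ is $(t+\alpha\mu)$-Lipschitz. The same expansion shows that $G$ is $\kappa$-Lipschitz.

Write $a=G(x)-G(y)$, $b=S(x)-S(y)$ and $w=F(x)-F(y)$. By (2.1) and the monotonicity of $\partial\varphi$ (add the two subgradient inequalities), $\langle b-w,w-a\rangle\ge0$. Hence

$$\|w\|^2\le\|w\|^2+2\langle b-w,w-a\rangle=\|a\|^2+\|b\|^2-\|a+b-w\|^2\le\theta^2\|x-y\|^2 .$$

The argument applies equally to each $\varphi_n$.

*Step 2: the iterates converge to the solution.* Let $c(H)$ be the space of strongly convergent sequences in $H$, with the supremum norm. It is complete, since a uniform limit of Cauchy sequences is Cauchy. Define

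$$\Phi(x_0,x_1,\dots)=\big(u_0,\ F_0(x_0)+e_0,\ F_1(x_1)+e_1,\ \dots\big).$$

If $x_n\to x$, then by Step 1 and (H),

$$\|F_n(x_n)+e_n-F(x)\|\le\theta\|x_n-x\|+\|F_n(x)-F(x)\|+\|e_n\|\to0. \tag{2.3}$$

Thus $\Phi$ maps $c(H)$ into itself. It is $\theta$-Lipschitz by Step 1, so it has a fixed point in $c(H)$. The fixed point equation is precisely the recursion (2.2) started at $u_0$. Therefore $(u_n)$ converges to some $u$, and (2.3) gives $u=F(u)$. Being a contraction, $F$ has no other fixed point. ∎

The theorem of [2] is stated in terms of $k=2\kappa$, and its proof uses the constant $\Theta=k+t+\alpha\mu$. Note that $\theta\le\kappa+t+\alpha\mu\le\Theta$.

**Corollary 2.1** ([2, Theorem 2.1], corrected). *Assume* (H), *$k<1$, $\mu<\gamma(1-k)$ and*

$$\left|\alpha-\frac{\beta-\mu(1-k)}{\gamma^2-\mu^2}\right|<\frac{\sqrt{(\beta-\mu(1-k))^2-(\gamma^2-\mu^2)k(2-k)}}{\gamma^2-\mu^2}, \tag{2.4}$$

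*the radicand being positive. Then $\Theta<1$, and the conclusions of Theorem* 2.1 *hold.*

*Proof.* Squaring (2.4) and multiplying by $\gamma^2-\mu^2>0$ gives

$$0>(\gamma^2-\mu^2)\alpha^2-2(\beta-\mu(1-k))\alpha+k(2-k)=t^2-(1-k-\alpha\mu)^2 .$$

So $t<|1-k-\alpha\mu|$. Since $\alpha\mu-(1-k)<(1-k)(\alpha\gamma-1)\le t$, it follows that $t<1-k-\alpha\mu$. Hence $\theta\le\Theta<1$. ∎

The remaining remarks concern the hypotheses and are not used in the proofs.

*Remark 2.1 (the correction).* Besides (H), $k<1$ and (2.4), the statement printed in [2] assumes

$$\beta>\mu(1-k)+\sqrt{(\gamma^2-\mu^2)k(2-k)},\qquad \mu(1-k)<\gamma. \tag{2.5}$$

These conditions do not ensure convergence. Take $H=\mathbb R$, $\varphi_n=\varphi=0$, $e_n=0$ and

$$T(x)=x,\qquad A(x)=-\tfrac9{10}x,\qquad g(x)=\tfrac34x .$$

Here $\beta=\gamma=1$, $\mu=\frac9{10}$, $\delta=\sigma=\frac34$ and $k=\frac12$. Condition (2.5) holds, since $1>0.45+\sqrt{0.1425}$ and $0.45<1$. Condition (2.4) reads $|\alpha-\frac{55}{19}|<\frac{40}{19}$, which allows $\alpha=2$. For this value, (2.2) becomes $u_{n+1}=-\frac{14}5u_n$, and the sequence diverges whenever $u_0\ne0$.

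On the other hand, $\Theta<1$ implies $k<1$ and

$$\alpha\mu<1-k-t\le(1-k)(1-t)\le(1-k)\alpha\gamma .$$

Together with Corollary 2.1, this shows that under the printed hypotheses $\Theta<1$ holds if and only if $\mu<\gamma(1-k)$. The corollary thus covers the entire range in which the argument of [2] is valid.

*Remark 2.2 (the condition $\theta<1$).* Theorem 2.1 is strictly stronger than the corollary. In the example above with $\alpha=1$, we have $\Theta=1.4$ but $\theta^2=0.8725$.

No weaker condition on the two numbers $\kappa\in[0,1)$ and $s=t+\alpha\mu>0$ alone is sufficient. Regard $H=\mathbb C$ as a real Hilbert space, and put

$$\theta=\sqrt{\kappa^2+s^2},\qquad p=\kappa(\kappa+is)/\theta,\qquad q=s(s-i\kappa)/\theta .$$

Then $|p|=\kappa$, $|q|=s$, $p\perp q$ and $p+q=\theta$. Take $\alpha=1$, $T=I$, $A(x)=qx$ and $g(x)=(1-p)x$, and let $\varphi_n=\varphi$ be the indicator function of the line $\mathbb Rq$. The constants $\beta=\gamma=1$, $\mu=s$, $\delta=1-\operatorname{Re}p$ and $\sigma=|1-p|$ yield the prescribed $\kappa$ and $s$. Since $J_1^\varphi$ is the orthogonal projection onto $\mathbb Rq$, we have $F(x)=px+qx=\theta x$ for real $x$. If $\theta\ge1$, the choice $u_0=0$, $e_n=1/(n+1)$ satisfies (H) and gives $u_n\to+\infty$.
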